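# When Can Extremal Random Forests Be Cross-Validated?

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression methods for extremes are commonly tuned by cross-validating the deviance of a generalized Pareto distribution. This criterion is infinite as soon as one held-out observation lies beyond the endpoint fitted at its predictor value. We study when this happens for the extremal random forest (ERF). For Lipschitz parameter functions in dimension $p$ and forests with regular leaves, we find a critical shape parameter $-1/(p+2)$. Above it, cross-validation attains the optimal rate up to a logarithm. Below it, for $p\ge2$ and already in a linear scale model, every forest with small leaves has an infinite score with probability tending to one, and all remaining candidates are inconsistent. The shape penalty of ERF restores the optimal rate for all shapes above $-1/2$, provided that it shrinks towards a value above the critical one, such as zero. The failure is not confined to bounded responses. For Gaussian noise and any splitting rule, the unpenalized scores are asymptotically all finite if the number of exceedances is $n^\beta$ with $\beta<3/4$, and all infinite if $\beta>3/4$.

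*Keywords:* cross-validation; endpoint estimation; local likelihood; random forests; threshold exceedances.

## 1 Introduction

Flexible methods for extreme quantile regression have tuning parameters that must be chosen from the data. The quantile loss is of little use for this purpose, since hardly any test observation exceeds the quantile of interest. The extremal random forest of Gnecco et al. (2024) and the boosting method of Velthoen et al. (2023) therefore cross-validate the deviance of the generalized Pareto distribution (GPD) fitted to the threshold exceedances.

In this paper, we ask for which tails this criterion selects a good forest. Two effects compete. First, a GPD with shape $\xi<0$ has a finite endpoint, and a single validation observation beyond the fitted endpoint makes the score infinite. Among $k$ exceedances, about $k\delta^{1/|\xi|}$ lie within distance $\delta$ of their true endpoint. Second, the endpoint is estimated locally in a predictor space of dimension $p$, with an error of order at least $\delta=k^{-1/(p+2)}$. The number of observations at risk then diverges when $|\xi|>1/(p+2)$. This count does not settle the question, because the likelihood pushes each fitted endpoint above the nearby training data, and more smoothing might protect the validation data.

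The existing theory for ERF concerns prescribed tuning sequences. Gnecco et al. (2024) prove pointwise consistency for heavy tails, and Vidagbandji et al. (2026) treat a block maxima analogue with shapes above $-1$. General optimality results for likelihood cross-validation assume densities bounded away from zero (van der Laan et al., 2004). In kernel density estimation, likelihood cross-validation is known to fail for long tails (Schuster and Gregory, 1981; Hall, 1987), whereas here short tails cause the trouble. The closest work is Youngman (2026). In simulations with additive extreme value models of shape $-0.4$, he finds a non-finite criterion in 98% of the runs, and he proposes to give the validation data a small weight in each training fit. We are not aware of a result that says when the unmodified criterion works.

We show that $-1/(p+2)$ is the exact boundary. Above it, cross-validation is rate-optimal up to a logarithm. Below it, the criterion can reject all consistent candidates simultaneously. The boundary lies inside the range $\xi>-1/2$ where the GPD likelihood is regular (Smith, 1985), and it approaches zero as the dimension grows.

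We then show that ERF already contains a remedy. Its shape penalty was introduced to reduce variance, but it also moves the fitted endpoint. With a suitable shrinkage target, the unmodified criterion becomes rate-optimal on the whole regular range. Finally, we show that Gaussian noise, which has no endpoint, produces a sharp transition of its own at $k=n^{3/4}$.

## 2 Background

### 2.1 The Generalized Pareto Distribution

For $\theta=(\sigma,\xi)\in(0,\infty)\times(-1,\infty)$, the GPD has distribution function $G_\theta$ and density
$$
g_\theta(z)=\sigma^{-1}(1+\xi z/\sigma)_+^{-1/\xi-1},\qquad z\ge0,
$$
with the exponential density as the case $\xi=0$. The deviance is $\ell_\theta=-\log g_\theta$. If $\xi<0$, the endpoint is $e=-\sigma/\xi$, and $\ell_\theta(z)=\infty$ for $z\ge e$.

### 2.2 Extremal Random Forests

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$. Write $Q_x$ for the quantile of $Y\mid X=x$ at level $1-k/n$, and $Z_i=(Y_i-Q_{X_i})_+$. We call $i$ an exceedance if $Z_i>0$.

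Each tree $b=1,\dots,B$ of a forest consists of a partition into rectangles and a set $\mathcal I_b$ of training indices used for prediction. With $L_b(x)$ the leaf containing $x$, the weights are
$$
w_i(x)\ \propto\ \mathbb 1\{Z_i>0\}\sum_{b=1}^B\frac{\mathbb 1\{i\in\mathcal I_b,\ X_i\in L_b(x)\}}{\#\{j\in\mathcal I_b:X_j\in L_b(x)\}},\qquad \sum_iw_i(x)=1 .
$$
Fix a compact rectangle $\Theta\subset(0,\infty)\times(-1,\infty)$ and a target $\xi_0\in\mathbb R$. For a penalty $\lambda\ge0$, the ERF estimator is
$$
\hat\theta(x)\in\operatorname*{arg\,min}_{\theta\in\Theta}\ \sum_iw_i(x)\ell_\theta(Z_i)+\lambda(\xi-\xi_0)^2, \tag{2.1}
$$
with ties broken by a fixed rule. If $\hat\xi(x)<0$, we write $\hat e(x)=-\hat\sigma(x)/\hat\xi(x)$. Differentiating in $\xi$ and $t=\xi/\sigma$, as in Grimshaw (1993), shows that an interior minimizer with $\hat\xi\ne0$ satisfies
$$
\sum_iw_i\log(1+\hat tZ_i)=\hat\xi+2\lambda\hat\xi^2(\hat\xi-\xi_0),\qquad \sum_i\frac{w_i}{1+\hat tZ_i}=\frac1{1+\hat\xi}. \tag{2.2}
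$$

## 3 The Cross-Validated Deviance

### 3.1 The Algorithm

Split the indices into a fixed number $M\ge2$ of equally large folds $\mathcal N_1,\dots,\mathcal N_M$, independently of the data. Let $\hat\theta^{(l)}_{h,\lambda}$ be the estimator (2.1) fitted without fold $l$, using a forest whose leaf size is governed by a parameter $h$. The criterion of Gnecco et al. (2024, Appendix C) is
$$
CV(h,\lambda)=\sum_{l=1}^M\ \sum_{j\in\mathcal N_l:\,Z_j>0}\ell_{\hat\theta^{(l)}_{h,\lambda}(X_j)}(Z_j).
$$
Let $(\hat h,\hat\lambda)$ minimize it over a grid $\mathcal H\times\Lambda$. We work under conditions that favor the criterion, so that a failure cannot be blamed on misspecification.

**Assumption 1** (Generalized Pareto exceedances). The predictor $X$ is uniform on $[0,1]^p$, the conditional laws of $Y$ are continuous, the threshold $Q_x$ is known, and $n^\beta\le k<n$ for some $\beta>0$. After division by a constant $a_n$, the positive exceedances at $X=x$ have density $g_{\theta(x)}$. The function $\theta(x)=(\sigma(x),\xi(x))$ does not depend on $n$, is Lipschitz, takes values in the interior of $\Theta$, and satisfies $\xi(x)>-1/2$.

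From now on the $Z_i$ are measured in units of $a_n$. A fixed threshold level, such as $k=0.2n$, is allowed.

**Example 1.** Let $Y=(1+X_1)\varepsilon$, where $\varepsilon$ is independent of $X$ and $\mathbb P(\varepsilon>y)=(1-y)^\alpha$ on $[0,1]$, with $\alpha>2$. For large enough $\Theta$, Assumption 1 holds with $a_n=(k/n)^{1/\alpha}$, constant shape $\xi=-1/\alpha$ and endpoint $e(x)=1+x_1$.

**Assumption 2** (Regular forests). The grid is $\mathcal H=\{h=2^{-j}:j\ge0,\ kh^p\ge\log^2n\}$. The number of trees $B$ and a constant $C_0\ge 1$ are fixed. For each fold and each $h\in\mathcal H$:

- the sets $\mathcal I_b$ are chosen independently of the data and have at least $n/C_0$ elements;
- all leaves have side lengths in $[h/C_0,C_0h]$;
- the partitions depend only on independent randomization and on the censored training data $(X_i,\min\{Y_i,Q_{X_i}\})$.

Thus $h$ corresponds to a node size of order $nh^p$. A fixed $B$ reflects the small forests that Gnecco et al. (2024) use for tuning. The second condition gives the geometry that is optimal for Lipschitz functions. It holds, for instance, if the longest side is always cut in its middle third until no side exceeds $h$. The third condition idealizes the quantile forests of Athey et al. (2019), whose splits only compare the responses with a few moderate quantiles.

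We measure accuracy by
$$
\mathrm{ISE}(h,\lambda)=\frac1M\sum_{l=1}^M\int_{[0,1]^p}\big\|\hat\theta^{(l)}_{h,\lambda}(x)-\theta(x)\big\|^2\,\mathrm dx,
$$
which also bounds the error of the average of the $M$ fits. Put $r_n=(\log n/k)^{1/(p+2)}$. Up to the logarithm, $r_n^2$ is the classical optimal rate for a Lipschitz function and $k$ observations (Stone, 1982).

### 3.2 The Critical Shape

We first consider the unpenalized estimator.

**Theorem 1** (Critical shape). *Suppose that Assumptions 1 and 2 hold and that $\Lambda=\{0\}$.*

*(a) If $\min_x\xi(x)>-1/(p+2)$, then $\mathrm{ISE}(\hat h,0)=O_{\mathbb P}(r_n^2)$.*

*(b) Let $p\ge2$ and consider Example 1 with $-1/2<\xi<-1/(p+2)$. There is a constant $h_0>0$ such that*
$$
\mathbb P\big(CV(h,0)=\infty\ \text{ for all }h\in\mathcal H\text{ with }h\le h_0\big)\to1 .
$$
*For $h>h_0$, $\mathrm{ISE}(h,0)$ is bounded below by a positive constant, although $\min_{h\in\mathcal H}\mathrm{ISE}(h,0)=O_{\mathbb P}(r_n^2)$.*

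**Remark 1.**

(i) In case (b), either all scores are infinite or the selected forest is inconsistent. Refitting it on the full sample does not help. The estimator itself is not at fault, since one of the rejected candidates attains the optimal rate.

(ii) Part (a) covers heavy and exponential tails and shapes that change sign. It thus justifies the tuning scheme in the heavy-tailed case studied by Gnecco et al. (2024), under our assumptions.

(iii) Two mechanisms are at work in (b). With small leaves, some fitted endpoints are too low because of noise or smoothing bias. With larger leaves, the largest exceedance of the sample lies beyond its fitted endpoint. The two ranges of $h$ overlap when $p\ge2$.

(iv) We do not settle the critical value itself, the subcritical case for $p=1$, or shapes $\xi\le-1/2$.

### 3.3 Penalized Log-Likelihood

By (2.2), a penalty with target $\xi_0>\hat\xi$ raises the fitted endpoint by an amount of order $\lambda$. If $\lambda$ is a large multiple of the estimation error, this places the endpoint on the safe side without changing the rate. Cross-validation can find such a pair $(h,\lambda)$ by itself.

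**Theorem 2** (Cross-validation with a shape penalty). *Suppose that Assumptions 1 and 2 hold and that $\Lambda=\{0\}\cup\{2^{-j}:0\le j\le\log_2n\}$.*

*(a) If $\xi_0>\min\{-1/(p+2),\ \max_x\xi(x)\}$, then $\mathrm{ISE}(\hat h,\hat\lambda)=O_{\mathbb P}(r_n^2)$.*

*(b) In the setting of Theorem 1(b), let $\xi_0<\xi$. There are $h_0,\lambda_0>0$ such that, with probability tending to one, $CV(h,\lambda)=\infty$ for all candidates with $h\le h_0$ and $\lambda\le\lambda_0$.*

**Remark 2.** The critical value $-1/(p+2)$ therefore also separates safe from unsafe targets when $p\ge2$. Every target above it works for all models in Assumption 1, and every target below it fails for some instance of Example 1. The choice $\xi_0=0$ is safe in every dimension. Unlike the modification of Youngman (2026), it keeps the validation data out of the training fits.

### 3.4 Gaussian Noise

Gaussian tails have shape zero, but at a finite threshold they are better approximated by a negative shape (Fisher and Tippett, 1928; Cohen, 1982). Above the standard normal quantile $u$, the approximating GPD has scale about $1/u$ and shape about $-1/u^2$. It therefore ends at about $2u$, which may be less than the sample maximum. The next result needs neither of the assumptions above, and it allows estimated thresholds and arbitrary splitting rules.

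**Theorem 3** (Gaussian transition). *Let $Y=\mu(X)+\varepsilon$, with $\varepsilon$ standard normal and independent of $X$. Let $k=n^\beta$ with $\beta\in(0,1)$, and $u=\Phi^{-1}(1-k/n)$. Compute the exceedances from any threshold $\hat Q_x$ with $\mathbb P(\sup_x|\hat Q_x-Q_x|\le\log^{-2}n)\to1$, and measure them in units of $1/u$. Let $(1,0)$ be interior to $\Theta$, let $\xi_0=0$, and fix $\lambda\ge0$.*

*Consider any collection of candidate forests with polynomially many trees in total. Suppose that the sets $\mathcal I_b$ are chosen independently of the data, and that each leaf contains at least $n^{1-\beta+\eta}$ points of $\mathcal I_b$, for some $\eta>0$. Put*
$$
\beta^*(\lambda)=1-\frac1{4(1+\lambda)^2}.
$$
*With probability tending to one, all candidates have a finite score if $\beta<\beta^*(\lambda)$, and all candidates have an infinite score if $\beta>\beta^*(\lambda)$.*

**Remark 3.** Without a penalty, the transition occurs at $k=n^{3/4}$. Trees with a single leaf are allowed, so the result also applies to the ordinary GPD fit without predictors.

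## A Proofs

### A.1 Random forests and notation

Except in Section A.4, Assumptions 1 and 2 are in force. The positive constants $c,C$ may change from line to line and do not depend on $n,h,\lambda,x$. We drop the fold from the notation and put
$$
m=kh^p,\qquad \delta_h=h+(\log n/m)^{1/2},\qquad S(x)=\{i:w_i(x)>0\}.
$$
Let $\pi(x)$ be the average over the trees of the first coordinate of the center of $L_b(x)$. Let $h^*$ be the element of $\mathcal H$ in $[r_n,2r_n)$, so that $\delta_{h^*}\asymp r_n$.

**Lemma 1** (Weights of a regular forest).

*(i) With probability tending to one, uniformly over folds, $h$, $x$ and $i\in S(x)$,*
$$
|S(x)|\asymp m,\qquad w_i(x)\asymp1/m,\qquad\|X_i-x\|\le Ch,\qquad\sum_iw_i(x)X_{i1}=\pi(x)+o(h).
$$

*(ii) The set $A_h=\{x:x_1-\pi(x)\ge ch\}$ has volume at least $c$. Every function $\phi$ that depends on $x$ only through its leaves satisfies $\int(\phi(x)-x_1)^2\,\mathrm dx\ge ch^2$.*

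*Proof.* (i) The event $Z_i>0$ has probability $k/n$ and is independent of $X_i$. Consider the rectangles $R$ with $k\operatorname{vol}(R)\ge\log^{3/2}n$. Apply Chernoff's bound to those with corners on a grid of mesh $n^{-2}$, and approximate the others from inside and outside. This shows that the numbers of points and of exceedances of $\mathcal I_b$ in $R$ are uniformly $1+o(1)$ times their expectations. Now use this for each leaf and for its $\lfloor\log^{1/4}n\rfloor$ equal slices along the first coordinate. Each tree then carries total weight $(1+o(1))/B$, and the claims follow.

(ii) The leaves cut every line parallel to the first axis into at most $BC_0/h$ intervals, on which $\pi$ and $\phi$ are constant. An interval of length $v$ contributes at least $v^2/4$ to $\int|x_1-\pi|$ and at least $v^3/12$ to $\int(\phi-x_1)^2$. By convexity, these integrals are at least $ch$ and $ch^2$. Since $x_1-\pi(x)$ integrates to zero over the cube and is bounded by $C_0h$, the claim on $A_h$ follows. ∎

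Let $\mathcal F$ be generated by all predictors, censored responses, folds and forests. Given $\mathcal F$, the positive $Z_i$ are independent with densities $g_{\theta(X_i)}$. We work on the event of Lemma 1(i). A statement holds *with high probability* if its conditional probability given $\mathcal F$ is $1-O(n^{-3})$, uniformly over folds, $h$ and $x$. With probability tending to one, it then holds simultaneously for all folds, all $h$ and all $x=X_j$.

For a point $x$ with $\xi=\xi(x)<0$, put $\alpha=-1/\xi>2$ and, for $0<d\le1$,
$$
\psi(d)=\frac1d+\frac{\log d-1-2\xi}{(1+\xi)^2},\qquad \chi(d)=-(1-d)\psi'(d)=(1-d)\Big(\frac1{d^2}-\frac1{(1+\xi)^2d}\Big).
$$
If $Z\sim g_{\theta(x)}$, then $D=1-Z/e(x)$ satisfies $\mathbb P(D\le d)=d^\alpha$. From $\mathbb E\log D=\xi$ and $\mathbb ED^{-j}=1/(1+j\xi)$ for $j=1,2$, we obtain
$$
\mathbb E\psi(D)=0,\qquad\mathbb E\psi(D)^2<\infty,\qquad\iota:=\mathbb E\chi(D)=\frac{|\xi|^3}{(1+\xi)^3(1+2\xi)}>0. \tag{A.1}
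$$
Write $D_i=1-Z_i/e(X_i)$ and $Z^*(x)=\max_{i\in S(x)}Z_i$. For $z>Z^*(x)$, define the *endpoint score*
$$
\Psi_x(z)=\sum_iw_i(x)\psi(1-Z_i/z),\qquad\text{so that}\qquad\Psi_x'(z)=-\frac1z\sum_iw_i(x)\chi(1-Z_i/z). \tag{A.2}
$$
Proposition 2 in Section A.5 shows that this function locates the fitted endpoint.

### A.2 Proof of Theorem 1

For part (a), choose $\gamma\in(0,1/(p+2))$ with $\xi(x)\ge-\gamma$ for all $x$, and apply Proposition 3 with $\lambda^*=0$.

In part (b), the lower bound on the ISE follows from Lemma 1(ii), since $\sigma(x)=|\xi|(1+x_1)$. The upper bound follows from Proposition 1 at $h=h^*$. It remains to show that the scores are infinite.

In Example 1, we have $Z_i=(1+X_{i1})(1-D_i)$ for each exceedance, and the $D_i$ are i.i.d. given $\mathcal F$. Take $\eta$ from Proposition 2. Call a validation exceedance $j$ a *witness* for $h$ if the forest grown without its fold satisfies
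$$
|Z_j-e(X_j)|\le\eta,\qquad Z_j>Z^*(X_j),\qquad\Psi_{X_j}(Z_j)<0. \tag{A.3}
$$
For $\lambda=0$, Proposition 2 gives $\Psi_{X_j}(\hat e(X_j))\ge0$. By the monotonicity stated there, a witness has $Z_j>\hat e(X_j)$, and so $CV(h,0)=\infty$. We show that, with probability tending to one, every $h\le h_0$ has a witness.

We have $2<\alpha<p+2$ and $p\ge2$. We can therefore choose $\nu$ with
$$
\frac1{p+\alpha}<\nu<\min\Big\{\frac1{p+2},\frac1{\alpha+1}\Big\}. \tag{A.4}
$$

*Step 1: small leaves, $h\le k^{-\nu}$.* Put $d_n=(\log^2n/k)^{1/\alpha}$. Since $\alpha<p+2$ and $m=kh^p$,
$$
h+m^{-1/2}\ge k^{-1/(p+2)}\gg d_n. \tag{A.5}
$$
Select the $\lceil\log n\rceil$ exceedances of fold 1 with the smallest $D_j$. The number of exceedances in this fold with $D_j\le d_n$ is binomial with mean $\log^2n/M$. With probability tending to one, all selected points therefore have $D_j\le d_n$.

Their predictors are i.i.d. uniform and independent of the training data. With probability tending to one, they are more than $Ck^{-\nu}$ apart, so that the sets $S(X_j)$ are disjoint for each $h\le k^{-\nu}$. By Lemma 1(ii) and Chernoff's bound, at least $c\log n$ of them lie in $A_h$, except with probability $n^{-c}$. There are only $O(\log n)$ values of $h$, so this holds for all of them simultaneously.

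Condition on $\mathcal F$ and on the data of fold 1, and fix a selected $j$ with $X_j\in A_h$. For $i\in S(X_j)$, let $s_i=e(X_i)/Z_j-1$. Then $1-Z_i/Z_j=D_i-(1-D_i)s_i$, and Lemma 1 gives
$$
|s_i|\le s:=C(h+d_n),\qquad\sum_iw_is_i\le-ch+Cd_n.
$$
By (A.4), $ms^\alpha\le C(kh^{p+\alpha}+h^p\log^2n)\le k^{-c}$. Hence, with conditional probability $1-o(1)$, all $i\in S(X_j)$ have $D_i\ge s\log n$. On this event $Z_j>Z^*(X_j)$. Since $|\psi''(d)|\le Cd^{-3}$, a Taylor expansion yields
$$
\Psi_{X_j}(Z_j)=\sum_iw_i\psi(D_i)+\sum_iw_is_i\chi(D_i)+O\Big(\frac s{\log n}\sum_iw_iD_i^{-2}\Big).
$$
The last term is $o_{\mathbb P}(s)$ because $\mathbb ED^{-2}<\infty$. By the weighted law of large numbers, the middle term is $\iota\sum_iw_is_i+o_{\mathbb P}(s)$. By (A.1) and the central limit theorem, the first term is at most $-m^{-1/2}$ with probability bounded away from zero. All three statements are uniform in $h$, as $m\ge\log^2n$ and $w_i\asymp1/m$.

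Consequently, with conditional probability at least $c$,
$$
\Psi_{X_j}(Z_j)\le-c(h+m^{-1/2})+Cd_n,
$$
which is negative by (A.5). Also $|Z_j-e(X_j)|\le2d_n$, so $j$ is a witness. These events are conditionally independent across $j$, since the sets $S(X_j)$ are disjoint. The probability that $h$ has no witness is thus at most $(1-c)^{c\log n}$, and a union bound over $h$ completes this step.

*Step 2: larger leaves, $k^{-\nu}<h\le h_0$.* Let $j$ be the largest exceedance of the whole sample, and put $\rho=k^{-1/(\alpha+1)}$. As $t\to0$,
$$
\mathbb P(Z>2-t\mid Z>0)=\int_0^t\Big(\frac{t-v}{2-v}\Big)^\alpha\mathrm dv\sim Ct^{\alpha+1}.
$$
The points $(2-Z_i)/\rho$ therefore converge to a Poisson process with continuous intensity. With probability tending to one,
$$
2-Z_j\le\rho\log n,\qquad Z_j-Z_i\ge\rho/\log n\quad\text{for all }i\ne j. \tag{A.6}
$$
This gives the first two conditions in (A.3), and also $1-X_{j1}\le\rho\log n$.

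Consider any $x$ with $1-x_1\le\rho\log n$. For $i\in S(x)$, we now write $s_i=(1-X_{i1})/2$, so that
$$
1-Z_i/2=D_i+(1-D_i)s_i,\qquad0\le s_i\le Ch.
$$
By dominated convergence, $s\mapsto\mathbb E\psi(D+(1-D)s)$ has right derivative $-\iota$ at zero, where it vanishes. For small $h_0$, it is thus at most $-\iota s_i/2$ at each $s_i$. Every leaf center has distance at least $h/(2C_0)$ from the face $x_1=1$, so Lemma 1 gives $\sum_iw_is_i\ge ch$.

It follows that $\Psi_x(2)$ has conditional mean at most $-ch$. Its conditional variance is at most $C/m$, since $|\psi(d)|\le C/d$. The inequalities of Chebyshev and Markov give
$$
\Psi_x(2)\le-ch,\qquad\sum_iw_i(x)D_i^{-2}\le\log^2n, \tag{A.7}
$$
except with probability $C/(mh^2)+C/\log^2n$. By (A.4), $mh^2\ge k^{1-\nu(p+2)}\ge k^c$, so the sum of these probabilities over $h$ tends to zero.

For each fold, apply (A.7) at the predictor of the largest exceedance in that fold, whenever it satisfies the restriction on $x_1$. This is legitimate because, given $\mathcal F$, that point is independent of the corresponding training exceedances. One of these $M$ points is $X_j$, so (A.7) holds at $x=X_j$ for all $h$ in the present range.

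By (A.6), $2D_i\le2-Z_i\le2\log^2n\,(Z_j-Z_i)$ for $i\ne j$. Using (A.2) and $\chi(d)\le d^{-2}$,
$$
\Psi_{X_j}(Z_j)-\Psi_{X_j}(2)\le2(2-Z_j)\sum_i\frac{w_i}{(Z_j-Z_i)^2}\le2\rho\log^7n .
$$
This is $o(h)$ because $\nu<1/(\alpha+1)$. Hence $\Psi_{X_j}(Z_j)<0$, and $j$ is a witness for all these $h$. ∎

### A.3 Proof of Theorem 2

For part (b), Proposition 1 shows that $\hat\xi(X_j)>\xi_0$ for all $h\le h_0$ and $\lambda\le\lambda_0$, if these constants are small. By (A.11), we again have $\Psi_{X_j}(\hat e(X_j))\ge0$. The definition (A.3) does not involve $\lambda$, so the witnesses of Section A.2 prove the claim.

For part (a), choose $\gamma>0$ with $-\gamma<\xi_0$ such that either $\gamma<1/(p+2)$, or $\xi(x)<-\gamma$ for all $x$. The condition on $\xi_0$ makes this possible. Let $h=h^*$, and let $\lambda^*\in\Lambda\cap[Kr_n,2Kr_n)$, with a constant $K$ to be chosen. By Proposition 3, it suffices to show that $\hat e(x)\ge e(x)$ with high probability whenever $\xi(x)<-\gamma$.

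Fix such an $x$. Let $e^+=e(x)+Ch$ be an upper bound for all $e(X_i)$, $i\in S(x)$, and put $\phi(z)=\psi(1-z/e^+)$. This function is bounded below. It has mean zero under the GPD density $g^+$ with shape $\xi(x)$ and endpoint $e^+$. Its second moment is bounded under $g^+$ and under each $g_i=g_{\theta(X_i)}$, because $|\phi(Z_i)|\le C/D_i$. With $H$ the Hellinger distance, the Cauchy–Schwarz inequality and Lemma 2(ii) give
$$
\Big|\int\phi\,g_i\Big|\le H(g_i,g^+)\Big(2\int\phi^2(g_i+g^+)\Big)^{1/2}\le Ch.
$$
Independent nonnegative variables $V_i$ satisfy $\mathbb P(\sum_i(V_i-\mathbb EV_i)\le-t)\le\exp(-t^2/(2\sum_i\mathbb EV_i^2))$ (Maurer, 2003). Applying this to $V_i=w_i(\phi(Z_i)+C)$ gives, with high probability,
$$
\Psi_x(e^+)\ge-C_1r_n,
$$
where $C_1$ does not depend on $K$.

On the other hand, Proposition 1 implies that $\hat\xi(x)\le-\gamma/2$ and $\xi_0-\hat\xi(x)\ge(\xi_0+\gamma)/2$ for large $n$. Identity (A.11) then yields
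$$
\Psi_x(\hat e(x))\le C(1+K)^2r_n^2-cKr_n,
$$
with $c$ independent of $K$. Choose $K>2C_1/c$. For large $n$ we get $\Psi_x(\hat e(x))<\Psi_x(e^+)$, and the monotonicity in Proposition 2 gives $\hat e(x)>e^+\ge e(x)$. ∎

### A.4 Proof of Theorem 3

*Step 1: moments.* Note that $u^2\sim2(1-\beta)\log n$, and put $W_i=u(\varepsilon_i-u)$. The rescaled exceedances $Z_i$ lie between $(W_i-\zeta_n)_+$ and $(W_i+\zeta_n)_+$, where $\zeta_n=u/\log^2n=O(u^{-3})$. The density of $W_i$ is proportional to $\exp(-w-w^2/(2u^2))$, so
$$
M_r:=\mathbb E(W_i^r\mid W_i>0)=r!+\frac{r!-(r+2)!/2}{u^2}+O(u^{-4}).
$$
In particular, $M_1=1-2u^{-2}+O(u^{-4})$ and $M_2=2-10u^{-2}+O(u^{-4})$.

We bound all leaves at once, in the spirit of Wager and Walther (2015). Condition on the predictors and the sets $\mathcal I_b$. Rectangles cut out at most $(n+1)^{2p}$ subsets $S$ of each $\mathcal I_b$. Suppose that $|S|k/n\ge n^\eta$, and fix $r\ge0$. The average
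$$
\frac n{k|S|}\sum_{i\in S}(W_i\pm\zeta_n)^r\,\mathbb 1\{W_i\pm\zeta_n>0\}
$$
has mean $M_r+O(\zeta_n)$. By Rosenthal's inequality, its central moment of order $2q$ is $O(n^{-\eta q})$ for every integer $q\ge1$. Taking $q$ large, a union bound shows that all these averages are within $n^{-\eta/4}$ of their means, with probability tending to one.

The measure $P_x=\sum_iw_i(x)\delta_{Z_i}$ is a convex combination of the empirical laws of the exceedances in the leaves. Uniformly over all candidates, folds and $x$, its moments therefore satisfy $\mu_r=M_r+O(u^{-3})$ for each fixed $r$. Hence
$$
A_2:=\tfrac12\mu_2-\mu_1^2=-(1+o(1))u^{-2},\qquad A_3:=\tfrac32\mu_1\mu_2-\tfrac23\mu_3=-1+o(1). \tag{A.8}
$$
All error terms below are uniform in the same sense.

*Step 2: consistency.* Let $P_n$ be any sequence of laws whose moments tend to $r!$. It converges weakly to the standard exponential law $P$. The deviance is jointly lower semicontinuous and bounded below on $\Theta\times[0,\infty)$, and $P_n\ell_{(1,0)}\to1$. Every limit point $\theta$ of minimizers of $P_n\ell_\theta+\lambda\xi^2$ therefore satisfies $P\ell_\theta+\lambda\xi^2\le1=P\ell_{(1,0)}$. This forces $\theta=(1,0)$. So $\hat\theta(x)\to(1,0)$ uniformly, the minimizer is interior, and $t=\hat\xi/\hat\sigma\to0$.

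*Step 3: the fitted endpoint.* If $\hat\xi=0$, the first order conditions read $\hat\sigma=\mu_1$ and $\mu_2=2\hat\sigma^2$, which contradicts (A.8). Thus (2.2) applies. Denote its two left-hand sides by $f$ and $q$. Then $f\to0$ and
$$
(1+f)q-1=\frac{2\lambda\hat\xi^3}{1+\hat\xi}=(2\lambda+o(1))t^3.
$$
With $R=\sum_iw_iZ_i^4/(1+tZ_i)$, Taylor's formula gives
$$
q=1-t\mu_1+t^2\mu_2-t^3\mu_3+t^4R,\qquad f=t\mu_1-\tfrac12t^2\mu_2+\tfrac13t^3\mu_3-t^4R',
$$
where $0\le R'\le\max(R,\mu_4)/4$. Multiplying out and dividing by $t^2$,
$$
0=A_2+(A_3-2\lambda+o(1))t+t^2\{(1+o(1))R-(1+o(1))R'\}. \tag{A.9}
$$
If $t>0$, then $R,R'\le\mu_4$, and the right-hand side is negative by (A.8). Hence $t=-1/\hat e<0$. In this case $R'\le R/4$, and (A.9) becomes
$$
\frac{1+o(1)}{u^2}=\frac{1+2\lambda+o(1)}{\hat e}+\frac{c_nR}{\hat e^2},\qquad\tfrac12\le c_n\le2. \tag{A.10}
$$

*Step 4: conclusion.* The largest exceedance is $Z_j=\{(1-\beta)^{-1/2}-1+o_{\mathbb P}(1)\}u^2$. The constant $(1-\beta)^{-1/2}-1$ equals $1+2\lambda$ exactly when $\beta=\beta^*(\lambda)$.

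By (A.10), all fitted endpoints are at least $(1+2\lambda-o(1))u^2$. If $\beta<\beta^*(\lambda)$, they exceed $Z_j$, and all scores are finite.

Now let $\beta>\beta^*(\lambda)$. The gap between the two largest $W_i$ converges in law to a multiple of an exponential variable. With probability tending to one, $Z_j-Z_i\ge1/u$ for all $i\ne j$. If some candidate had a finite score, its fit without the fold of $j$ would have $\hat e=\hat e(X_j)>Z_j$. Then
$$
R=\sum_iw_iZ_i^4\Big(1+\frac{Z_i}{\hat e-Z_i}\Big)\le\mu_4+u\mu_5=o(\hat e).
$$
Equation (A.10) would give $\hat e=(1+2\lambda+o(1))u^2<Z_j$, a contradiction. ∎

### A.5 Main results

The proofs of Propositions 1 and 3 use the classical Hellinger affinity bound for likelihood ratios (Barron and Cover, 1991; Wong and Shen, 1995). We write $H^2(g,g')=\int(\sqrt g-\sqrt{g'})^2$.

**Proposition 1** (Accuracy of the local fit). *There is $h_0>0$ such that for $h\le h_0$, with high probability,*
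$$
\|\hat\theta(x)-\theta(x)\|\le C(\delta_h+\lambda)\qquad\text{for all }\lambda\ge0 .
$$
*In particular, $\mathrm{ISE}(h^*,\lambda^*)=O_{\mathbb P}(r_n^2)$ for any deterministic $\lambda^*=O(r_n)$.*

*Proof.* Condition on $\mathcal F$. For $i\in S(x)$, put $g_i=g_{\theta(X_i)}$ and $v_i=w_i/(2\max_jw_j)\in[c,1/2]$. Likelihood ratios below are evaluated at $Z_i$.

By Lemma 2(i), there is $\bar\theta$ within $Ch$ of $\theta(x)$ such that $g_i\le Cg_{\bar\theta}$ for all $i\in S(x)$. For small $h_0$, it lies in $\Theta$. By Jensen's inequality and Lemma 2(ii),
$$
\mathbb E(g_i/g_{\bar\theta})^{v_i}\le1+\int\frac{(g_i-g_{\bar\theta})^2}{g_{\bar\theta}}\le1+CH^2(g_i,g_{\bar\theta})\le1+Ch^2 .
$$
Markov's inequality then gives $\sum_iv_i\log(g_i/g_{\bar\theta})\le Cm\delta_h^2$ with high probability.

Apply Lemma 2(i) to a $1/n$-net of $\Theta$. This gives a set of $O(n^2)$ parameters $\vartheta$ such that every $\theta\in\Theta$ satisfies $g_\theta\le\exp(C/n)g_\vartheta$ and $\|\theta-\vartheta\|\le C/n$ for one of them. For each $\vartheta$,
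$$
\mathbb E(g_\vartheta/g_i)^{v_i}\le\big(1-\tfrac12H^2(g_\vartheta,g_i)\big)^{2v_i}\le\exp\big(-c\|\vartheta-\theta(x)\|^2+Ch^2\big).
$$
Markov's inequality and a union bound show that, with high probability, all $\theta\in\Theta$ satisfy
$$
\sum_iv_i\log(g_\theta/g_i)\le-cm\|\theta-\theta(x)\|^2+Cm\delta_h^2 .
$$
Put $d=\|\hat\theta(x)-\theta(x)\|$. Comparing the objective (2.1) at $\hat\theta$ and $\bar\theta$ gives $\sum_iv_i\log(g_{\hat\theta}/g_{\bar\theta})\ge-Cm\lambda(d+h)$. The three bounds together give $d^2\le C\delta_h^2+C\lambda(d+h)$, which is the first claim. The second follows from Fubini's theorem and the boundedness of $\Theta$. ∎

**Proposition 2** (The endpoint score). *Fix $\gamma>0$. There are $\eta,h_0,\lambda_0>0$ such that the following holds with high probability, for $h\le h_0$ and any $x$ with $\xi=\xi(x)\le-\gamma$. The function $\Psi_x$ is strictly decreasing on the interval*
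$$
\mathcal J_x=\{z>Z^*(x):|z-e(x)|\le\eta\}.
$$
*For all $\lambda\le\lambda_0$, we have $\hat\xi=\hat\xi(x)<0$, $\hat e(x)\in\mathcal J_x$, and*
$$
(1+\xi)^2\,\Psi_x(\hat e(x))=\frac{(\hat\xi-\xi)^2}{1+\hat\xi}+2\lambda\hat\xi^2(\hat\xi-\xi_0). \tag{A.11}
$$

*Proof.* The function $\chi$ is smooth on $(0,1]$ and tends to infinity at zero. Hence $\chi_K=\min(\chi,K)$ is bounded and Lipschitz. By (A.1), we can fix $K$ such that $\mathbb E\chi_K(D)\ge\iota/2$, uniformly over the compact range of shapes considered.

By Lemma 2(ii), the law of each $D_i$, $i\in S(x)$, is within $Ch$ of the law of $D$ in total variation. For small $h_0$, Hoeffding's inequality gives $\sum_iw_i\chi_K(D_i)\ge\iota/4$ with high probability. For $z\in\mathcal J_x$, we have $|1-Z_i/z-D_i|\le C(\eta+h)$. If $\eta$ and $h_0$ are small, then
$$
\sum_iw_i\chi(1-Z_i/z)\ge\iota/4-C(\eta+h)>0,
$$
and (A.2) gives the monotonicity.

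After decreasing $h_0$ and choosing $\lambda_0$ small, Proposition 1 shows that $\hat\theta(x)$ is interior, that $\hat\xi<0$, and that $|\hat e(x)-e(x)|\le\eta$. The minimum in (2.1) is finite, so $\hat e(x)>Z^*(x)$. Finally, substituting (2.2) with $\hat t=-1/\hat e(x)$ into (A.2) gives
$$
\Psi_x(\hat e(x))=\frac1{1+\hat\xi}+\frac{\hat\xi+2\lambda\hat\xi^2(\hat\xi-\xi_0)-1-2\xi}{(1+\xi)^2},
$$
which simplifies to (A.11). ∎

**Proposition 3** (One safe candidate suffices). *Let $\gamma>0$, let $|\Lambda|=O(\log n)$, and let $\lambda^*\in\Lambda$ be deterministic with $\lambda^*=O(r_n)$. Suppose that, with probability tending to one, the fits with $(h^*,\lambda^*)$ satisfy one of the following at every validation exceedance $j$:*

*(A) $\xi(X_j)\ge-\gamma$ and $\gamma<1/(p+2)$;*

*(B) $\xi(X_j)<-\gamma$ and $\hat e(X_j)\ge e(X_j)$.*

*Then $\mathrm{ISE}(\hat h,\hat\lambda)=O_{\mathbb P}(r_n^2)$.*

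*Proof.* For any candidate and any exceedance $j$, write $y_j=g_{\hat\theta(X_j)}(Z_j)/g_{\theta(X_j)}(Z_j)$. Put
$$
\Delta_l=-\sum_{j\in\mathcal N_l:\,Z_j>0}\log y_j,\qquad\bar H_l^2=\int H^2\big(g_{\hat\theta^{(l)}(x)},g_{\theta(x)}\big)\,\mathrm dx .
$$
Minimizing $CV$ is the same as minimizing $\sum_l\Delta_l$. By Lemma 2(ii), $\sum_l\bar H_l^2\asymp\mathrm{ISE}$.

*Lower bound for all candidates.* Given the training data for fold $l$,
$$
\mathbb E\exp(-\Delta_l/2)=\Big(1-\frac k{2n}\bar H_l^2\Big)^{n/M}\le\exp\Big(-\frac{k\bar H_l^2}{2M}\Big).
$$
By Markov's inequality and a union bound, with probability tending to one, all candidates satisfy
$$
\sum_l\Delta_l\ge ck\,\mathrm{ISE}-2M\log n. \tag{A.12}
$$

*Likelihood ratios of the safe candidate.* We claim that $(h^*,\lambda^*)$ has $y_j\ge1/2$ for all $j$, with probability tending to one. The variables $U_j=1-G_{\theta(X_j)}(Z_j)$ are uniform, so we may assume that all of them are at least $1/(k\log n)$. By Proposition 1, we may also assume that $\|\hat\theta(X_j)-\theta(X_j)\|\le Cr_n$.

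In case (B), put $\hat\alpha=-1/\hat\xi(X_j)>1$. Since $\hat e\ge e$,
$$
y_j\ge(\sigma/\hat\sigma)\,U_j^{(\hat\alpha-\alpha)/\alpha}=1+O(r_n\log n).
$$

In case (A), we use the representation (A.13). For $v\le Z_j$, put $s=-\log(1-G_\theta(v))\le\log(k\log n)$. Then $\omega+\zeta v=\omega\exp(\xi s)$ and $v=\sigma\int_0^s\exp(\xi s')\,\mathrm ds'$. Since $\xi\ge-\gamma$,
$$
\frac{1+v}{\omega+\zeta v}\le C(1+s)\exp(\gamma s).
$$
Replacing $\theta$ by $\hat\theta$ thus changes $\omega+\zeta v$ by a relative amount of at most $Cr_n(k\log n)^\gamma\log n\le k^{-c}$. The integral in (A.13) equals $-(1+\xi)\log U_j=O(\log n)$, so it changes by $o(1)$. Hence $y_j\to1$ uniformly, and the claim follows.

*Upper bound for the safe candidate.* Put $V_j=1-\sqrt{y_j}$ for exceedances and $V_j=0$ otherwise. If $y_j\ge1/2$, then $-\log y_j\le2V_j+2V_j^2$. Given the training data for fold $l$, the $V_j$, $j\in\mathcal N_l$, are i.i.d. with
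$$
\mathbb EV_j=\frac k{2n}\bar H_l^2,\qquad\mathbb EV_j^2\le\frac kn\bar H_l^2 .
$$
The inequalities of Chebyshev and Markov, together with Proposition 1, show that $\sum_l\Delta_l$ is bounded above by a term of order $O_{\mathbb P}(kr_n^2)$.

The selected candidate has no larger score. Since $\log n=o(kr_n^2)$, the result follows from (A.12). ∎

### A.6 Other results

**Lemma 2** (Comparison of GPD densities). *Let $\mathcal K$ be a compact subset of $(0,\infty)\times(-1,\infty)$.*

*(i) For $\theta\in\mathcal K$ and all small $\delta>0$, there is $\bar\theta$ with $\|\bar\theta-\theta\|\le C\delta$ such that $g_{\theta'}\le\exp(C\delta)g_{\bar\theta}$ whenever $\|\theta'-\theta\|\le\delta$.*

*(ii) Uniformly for $\theta'\in\mathcal K$ and $\theta$ in a compact subset of $(0,\infty)\times(-1/2,\infty)$, we have $H(g_\theta,g_{\theta'})\asymp\|\theta-\theta'\|$.*

*Proof.* (i) In the smooth coordinates $(\omega,\zeta)=(\sigma,\xi)/(1+\xi)$,
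$$
\sigma g_\theta(z)=\exp\Big(-\int_0^z\frac{\mathrm dv}{(\omega+\zeta v)_+}\Big). \tag{A.13}
$$
The right-hand side is nondecreasing in $\omega$ and in $\zeta$. It suffices to increase both coordinates of $\theta$ by $C\delta$.

(ii) Along a segment of parameters, $\sqrt{g_\theta(z)}$ is absolutely continuous. The Fisher information is locally bounded for $\xi>-1/2$ (Smith, 1985). Minkowski's inequality gives the upper bound for nearby parameters, and $H^2\le2$ gives it for the others.

For the lower bound, let $z_1$ and $z_2$ be the median and the upper quartile of $G_\theta$. As in Pickands (1975),
$$
\xi=\log_2(z_2/z_1-1),\qquad\sigma=z_1\xi/(2^\xi-1),
$$
so $\theta$ is a locally Lipschitz function of $(z_1,z_2)$. The densities are uniformly bounded below up to their upper quartiles. The differences of these two quantiles under $\theta$ and $\theta'$ are therefore at most $C\sup_z|G_\theta(z)-G_{\theta'}(z)|\le CH(g_\theta,g_{\theta'})$. ∎
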